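# THE WORST-CASE ITERATION COUNT OF THE MULTI PARAMETRIC KERNEL FUNCTION UNDER THE BEST CHOICE OF PARAMETERS FOR $P_*(\kappa)$-HORIZONTAL LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi parametric kernel function of Bouafia and Yassine has an arbitrary number of free exponents. We ask how much this freedom can achieve on a $P_*(\kappa)$-horizontal linear complementarity problem of size $n$. The exponents, their number, the barrier parameter and the step size may be chosen anew at each iteration, with full knowledge of the problem, provided that the iterates stay positive. We prove that, from a point of the central path and in exact arithmetic, the worst-case number of iterations needed to reduce the gap by a factor $\varepsilon\le 1/4$ is
$$\Theta\Big(\min\Big\{n,\ \sqrt{(1+\kappa)n}\,\log\frac1\varepsilon\Big\}\Big).$$
The lower bound comes from an explicit problem, which is a linear program when $\kappa=0$. It needs no neighbourhood of the central path. It holds for all kernel functions, and for every Newton-type method that treats tied coordinates alike. The upper bound is an existence result: it uses exponents of unrestricted number and size, and it is not an efficient algorithm.

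**Mathematics Subject Classification.** 90C33, 90C51, 90C60.

**Keywords.** Horizontal linear complementarity problem, multi parametric kernel function, interior point methods, lower bound, handicap.

## 1. Introduction

Given $M,N\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for $x,y\in\mathbb R^n$ with
$$-Mx+Ny=q,\qquad xy=0,\qquad x,y\ge0. \tag{1}$$
It is a $P_*(\kappa)$-HLCP, in the sense of Kojima *et al.* [10], if $\kappa\ge0$ and
$$-M\Delta x+N\Delta y=0\ \Longrightarrow\ (1+4\kappa)\sum_{\Delta x_i\Delta y_i>0}\Delta x_i\Delta y_i+\sum_{\Delta x_i\Delta y_i<0}\Delta x_i\Delta y_i\ \ge 0. \tag{2}$$
We count the iterations that an interior point method (IPM) needs to reduce the gap $x^Ty$ to $\varepsilon$ times its initial value.

Bai *et al.* [3] gave a common analysis of IPMs whose directions come from eligible kernel functions. Wang and Bai [19] and Lesaja and Roos [12] studied kernel-based IPMs for $P_*(\kappa)$ problems. In 2023, Bouafia and Yassine [5] introduced the kernel
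$$\psi_M(t)=2t^2-2-2\log t+\frac1a\Big(\sum_{i=1}^m t^{-p_i}+t^{-a}-m-1\Big),\qquad p_i>0,\quad a=\sum_{i=1}^mp_i. \tag{3}$$
With suitable fixed parameters they obtained $O((1+2\kappa)\sqrt n\log\frac1\varepsilon)$ iterations for small updates, and a further factor $\log n$ for large updates. In 2026, Ma *et al.* [13] improved the linear dependence on $\kappa$. Their Newton method takes $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\}\log\frac1\varepsilon)$ iterations.

The lower bounds known to us concern linear programming, and either fix the algorithm or confine it to a neighbourhood of the central path. Todd and Ye [18] showed that long-step primal-dual methods may need about $n^{1/3}$ iterations for a constant reduction of the gap. Bertsimas and Luo [4] showed that the classical bound is tight for several potential reduction algorithms. Deza *et al.* [7] came close to it for path-following methods, using redundant Klee–Minty cubes. Mut and Terlaky [15] obtained $n^{1/2-\delta}$, for any $\delta>0$, for a constant reduction by a predictor-corrector method. Allamigeon *et al.* [1, 2] proved bounds exponential in the dimension, at extremely small $\varepsilon$, for trajectories contained in a wide neighbourhood.

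The final bounds of [5] involve the parameters only through their sum $a$. Yet the experiments there take $m$ as large as $n$, and the iteration counts vary widely with the parameters. This suggests a question: *how many iterations are needed when all the parameters of (3) are chosen in the best possible way at every iteration?* Let $T(n,\kappa,\varepsilon)$ be this number, for the worst problem started on its central path. Section 2 gives the precise definition.

**Theorem 1.** *There is an absolute constant $C$ such that, for $n\ge16$, $\kappa\ge0$ and $0<\varepsilon\le\frac14$,*
$$\frac1{16}\min\Big\{n,\sqrt{(1+4\kappa)n}\,\log\frac1\varepsilon\Big\}\le T(n,\kappa,\varepsilon)\le C\min\Big\{n,\sqrt{(1+4\kappa)n}\,\log\frac1\varepsilon\Big\}.$$
*The lower bound remains valid if an arbitrary kernel function may be used at each iteration.*

Thus, for bounded $\kappa$ and $\log\frac1\varepsilon\le\sqrt n$, no choice of kernels, updates and step sizes improves the order of the small-update bound. For large $\kappa$ there are parameter sequences whose iteration count is of smaller order than the bounds of [5] and [13]. Unlike those papers, we do not give a cheap rule for the steps.

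The lower bound uses a chain of which each iteration uncovers one link. This idea comes from lower bounds for first-order methods [16, 17]. A Newton step couples all coordinates, so here the links are hidden by ties instead of zeros. The refinement of partitions in both proofs is reminiscent of colour refinement for linear programs [9].

Section 2 describes the algorithm. Section 3 studies the kernel (3) for large exponents. Section 4 constructs the steps, and Section 5 counts them. Section 6 gives the worst-case problem, and Section 7 contains closing remarks.

Products, powers and functions of vectors are taken componentwise. We write $e$ for the vector of ones, $e_i$ for the unit vectors, $\mathbf 1_J$ for the indicator vector of a set $J$, and $I=\{1,\dots,n\}$. For $B\subseteq I$, we identify $\mathbb R^B$ with the vectors that vanish outside $B$. A function of a vector in $\mathbb R^B$ is evaluated on $B$ only.

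## 2. The generic algorithm with free parameters

**Lemma 1.** *Assume (2). For positive vectors $c,c'$ and any $r\in\mathbb R^n$, the system*
$$-M\Delta x+N\Delta y=0,\qquad c\,\Delta x+c'\Delta y=r \tag{4}$$
*has exactly one solution.*

*Proof.* If $r=0$, then $\Delta x_i\Delta y_i=-(c_i/c_i')\Delta x_i^2\le0$ for all $i$. By (2) these products vanish, so $\Delta x=\Delta y=0$. The system is square. □

Let $\mathcal F$ be the set of positive $z=(x,y)$ with $-Mx+Ny=q$, and put $w(z)=xy$. For $z\in\mathcal F$, let $\Delta_z(r)=(\Delta x,\Delta y)$ solve (4) with $c=y$ and $c'=x$, and put $Q_z(r)=\Delta x\Delta y$. Each entry of $Q_z$ is a quadratic form in $r$, and
$$w(z+\Delta_z(r))=w(z)+r+Q_z(r). \tag{5}$$
A kernel $\psi$, a barrier parameter $\mu$ and a step size $\alpha$ give the step with $r=-\alpha\mu v\psi'(v)$, where $v=\sqrt{w(z)/\mu}$. For the kernel (3),
$$r=\alpha\big(2\mu e-4w(z)+\mu\varphi\big),\qquad \varphi=\sum_{i=1}^m\frac{p_i}{a}v^{-p_i}+v^{-a}. \tag{6}$$

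> **Input:** $z^0\in\mathcal F$ with $w(z^0)=\mu^0e$, and an accuracy $\varepsilon$.
> Set $z=z^0$.
> **While** $x^Ty>\varepsilon n\mu^0$:
> 1. Choose $m\ge1$, $p_1,\dots,p_m>0$, $\mu>0$ and $\alpha\in(0,1]$ such that $z+\Delta_z(r)>0$, with $r$ given by (6).
> 2. Replace $z$ by $z+\Delta_z(r)$.

Figure 1. The algorithm with free parameters.

For a given problem and starting point, take the least number of iterations of any run of this algorithm. We define $T(n,\kappa,\varepsilon)$ as the supremum of this number over all $P_*(\kappa)$-HLCPs of size $n$ and all such starting points.

The lower bound applies to a larger class of methods.

**Definition 1.** A *coordinatewise method*, started at $(e,e)$, solves a sequence of systems (4) under one restriction. If every previously computed $\Delta x$ and $\Delta y$ has equal entries at $i$ and $j$, then each of the next $c,c',r$ has equal entries at $i$ and $j$. After $t$ systems the method may return any nonnegative pair with
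$$x\in e+\operatorname{span}\{\Delta x^1,\dots,\Delta x^t\},\qquad y\in e+\operatorname{span}\{\Delta y^1,\dots,\Delta y^t\}.$$

Every kernel-based IPM is coordinatewise, however its kernels and scalar parameters are chosen. Separate step sizes for $x$ and $y$, as in the experiments of [5], are allowed. The class also contains the directions of [6] and [13], and the correctors of Mehrotra [14] and Gondzio [8], with each linear system counted. It does not contain methods that break ties by random vectors or leverage scores, such as [11].

## 3. Properties of the kernel function with large exponents

Throughout Sections 3–5, the problem and $z^0$ are fixed. Let $\mathcal R_t$ be the closure in $\mathcal F$ of the set of points reachable from $z^0$ by at most $t$ steps of the form (6) that stay in $\mathcal F$. It suffices to find a point of $\mathcal R_t$ with gap strictly below $\varepsilon n\mu^0$.

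Our plan is to store information in very small differences between the smallest products $x_iy_i$. Many exponents are used to rewrite this information. One large exponent then turns it into a search direction.

### 3.1. Two kinds of barrier terms

Call $\varphi$ *admissible at* $(z,\mu)$ if, with $v=\sqrt{w(z)/\mu}$, one of the following holds:

- $\varphi=2v^{-p}$ for some $p>0$;
- all $v_i>1$, and $\varphi=\sum_l\pi_lv^{-p_l}$ is a finite sum with $p_l,\pi_l>0$ and $\sum_l\pi_l=1$.

**Lemma 2.** *Let $z\in\mathcal R_t$, $\alpha\in(0,1]$, and let $\varphi$ be admissible at $(z,\mu)$. If the point $z+\Delta_z(\alpha(2\mu e-4w(z)+\mu\varphi))$ is positive, then it belongs to $\mathcal R_{t+1}$.*

*Proof.* With fixed parameters, the step (6) is continuous in $z$. So it maps $\mathcal R_t$ into $\mathcal R_{t+1}$ whenever its result is positive. The first kind of $\varphi$ is (6) with $m=1$.

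For the second kind, repeat the exponent $p_l$ exactly $\lceil k\pi_l/p_l\rceil$ times and let $k\to\infty$. The total weight of these copies in (6) tends to $\pi_l$. Also $a\to\infty$, so $v^{-a}\to0$. Finally, $\mathcal R_{t+1}$ is closed in $\mathcal F$. □

### 3.2. Profiles

Fix $z\in\mathcal F$ and $0<\mu\le\min_iw_i$, where $w=w(z)$. Put
$$B=\{i:w_i=\mu\},\qquad d=2\mu e-4w.$$
We call $B$ the *floor* of $(z,\mu)$. It may be empty. On $B$ we have $d_i=-2\mu$.

Let $H_t=H_t(z,\mu)$ be the set of $h\in\mathbb R^B$ for which there are $z^k\in\mathcal R_t$ and $\mu_k,\delta_k>0$ with
$$z^k\to z,\qquad\mu_k\to\mu,\qquad\delta_k\to0,\qquad\frac{w_i(z^k)-\mu_k}{\delta_k}\to h_i\quad(i\in B). \tag{7}$$
We call its elements *profiles*. A diagonal argument shows that $H_t$ is closed. It increases with $t$, and it is invariant under positive scaling and under adding a constant on $B$. It contains $0$ exactly when $z\in\mathcal R_t$.

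**Lemma 3.** *Let $z^k\in\mathcal R_t$, $z^k\to z$ and $\mu_k\to\mu$. Suppose that $\varphi^k$ is admissible at $(z^k,\mu_k)$ and that $\varphi^k\to\varphi\in\mathbb R^B$. For $\alpha\in(0,1]$, the point $z+\Delta_z(\alpha(d+\mu\varphi))$ lies in $\mathcal R_{t+1}$ if it is positive. Moreover, $\varphi\in H_{t+1}$.*

*Proof.* The first assertion follows from Lemma 2 by taking limits. For small $\alpha$ the point is positive. By (5), its products on $B$ are $(1-2\alpha)\mu+\alpha\mu\varphi_i+O(\alpha^2)$. Letting $\alpha\to0$ gives the second assertion. □

**Lemma 4.** *Let $h\in H_t$.*

*(i) If $\alpha\in(0,1]$, $b=2\alpha\mu\exp(-h)$ and $z+\Delta_z(\alpha d+b)>0$, then this point lies in $\mathcal R_{t+1}$.*

*(ii) For $P>0$ we have $\exp(-Ph)\in H_{t+1}$. If $h$ is positive on $B$, then every convex combination $\sum_l\pi_l\exp(-P_lh)$ with $P_l>0$ lies in $H_{t+1}$.*

*(iii) We have $h+\exp(-h)\in H_{t+1}$.*

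*Proof.* Take sequences as in (7) and put $v^k=\sqrt{w(z^k)/\mu_k}$. Then
$$(v_i^k)^{-2P\mu/\delta_k}\to\begin{cases}\exp(-Ph_i),&i\in B,\\0,&i\notin B.\end{cases}$$
If $h$ is positive on $B$, then all $v_i^k>1$ for large $k$. So (i) and (ii) follow from Lemma 3.

For (iii), apply Lemma 2 at $(z^k,\mu_k)$ with $\varphi=2(v^k)^{-2\mu/\delta_k}$ and $\alpha=\delta_k/(2\mu)$. The new points tend to $z$. By (5), their products on $B$ are
$$\mu_k+\delta_k\big(h_i-1+\exp(-h_i)\big)+o(\delta_k).\qquad\square$$

The next lemma is the main use of the many parameters. A *descent* of a sequence $\tau_1,\dots,\tau_\nu$ is an index $l$ with $\tau_l>\tau_{l+1}$. Put
$$\ell(s)=3\lceil\log_2(s+1)\rceil+5.$$

**Lemma 5.** *Let $h\in H_t$ take the values $h^{(1)}<\dots<h^{(\nu)}$ on $B$. Let $\tau\in\mathbb R^B$ take a single value $\tau_l$ on the set where $h=h^{(l)}$. If $\tau_1,\dots,\tau_\nu$ has at most $s$ descents, then $\tau\in H_{t+\ell(s)}$.*

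*Proof.* The case $\nu\le1$ is clear. Adding a small positive multiple of $l$ to $\tau_l$ creates no descent. Since the sets of profiles are closed, we may therefore assume that the $\tau_l$ are distinct.

*An increasing sequence costs two steps.* Normalize so that $\tau_1=0$ and $\tau_\nu=1$. Put $g=\exp(-Ph)$ and, for $l<\nu$,
$$\pi_l=\tau_{l+1}-\tau_l,\qquad P_l=\exp\big(P(h^{(l)}+h^{(l+1)})/2\big).$$
Two applications of Lemma 4(ii) give $\sum_l\pi_l\exp(-P_lg)\in H_{t+2}$. Let $P\to\infty$. On the $j$-th level set, $P_lg$ tends to $0$ if $l<j$ and to $\infty$ if $l\ge j$. So the profile tends to $\sum_{l<j}\pi_l=\tau_j$ there.

*A decreasing run followed by an increasing run costs three steps.* Shift the sequence so that all its terms exceed $1$. The function $u\mapsto u+\exp(-u)$ maps $(-\infty,0)$ decreasingly and $(0,\infty)$ increasingly onto $(1,\infty)$. Take the negative preimages of the first run and the positive preimages of the second. Together they form an increasing sequence, which costs two steps. Then apply Lemma 4(iii).

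*The general case is a merge sort.* List the level sets in the order of $h$. Their $\tau$-values form at most $s+1$ increasing runs. By inserting empty runs, regard the list as $2^j$ runs, where $j=\lceil\log_2(s+1)\rceil+1$, with alternating directions and the last run increasing.

Reverse the first half of the list. Its $i$-th run now has the same direction as the $i$-th run of the second half. Merge these two runs according to $\tau$, for each $i$. The new list has $2^{j-1}$ alternating runs, the last one increasing.

The new position of a level set is a decreasing function of its old position on the first half, and an increasing one on the second half. So the profile that records the new positions costs three steps. After $j$ rounds the list is sorted by $\tau$, and two more steps give $\tau$ itself. The total is $3j+2=\ell(s)$. □

## 4. Analysis of the steps

We keep the notation $z,\mu,w,B,d$. For a partition $\Pi$ of $B$, let $A_\Pi\subseteq\mathbb R^B$ be the space of vectors that are constant on its classes. Put $E_\Pi=\operatorname{span}\{d\}+A_\Pi$. We say that

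- $\Pi$ is *available at time $t$* if $A_\Pi\subseteq H_t$;
- $\Pi$ is *stable* if $Q_z(r)$ is constant on each class of $\Pi$ for every $r\in E_\Pi$.

If $B$ is empty and $z\in\mathcal R_t$, then the empty partition has both properties. By Lemma 4(i), if $\Pi$ is available at time $t$, then
$$\alpha\in(0,1],\quad b\in A_\Pi,\quad b>0\text{ on }B,\quad z+\Delta_z(\alpha d+b)>0\quad\Longrightarrow\quad z+\Delta_z(\alpha d+b)\in\mathcal R_{t+1}. \tag{8}$$

### 4.1. Splitting a class

**Lemma 6.** *Suppose that $\Pi$ is available at time $t$ and is not stable. Then one of its classes can be split into $s\ge2$ parts so that the new partition is available, at the same $(z,\mu)$, at time $t+2+\ell(s)$.*

*Proof.* Take a class $D$ on which the quadratic forms $(Q_z)_i$, restricted to $E_\Pi$, are not all equal. Split $D$ into $s$ parts according to equality of these forms, and call the new partition $\Pi'$. By closedness, it suffices to obtain each $\tau\in A_{\Pi'}$ that has distinct values on distinct classes.

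Consider the vectors $r=\beta d+b$ with $\beta>0$ and $b\in A_\Pi$ positive on $B$, such that $b$ is strictly smallest on $D$ and orders the other classes strictly opposite to $\tau$. They form a nonempty open subset of $E_\Pi$. Hence for one of them, $Q=Q_z(r)$ takes distinct values on the $s$ parts of $D$.

By (8), $z^\eta=z+\Delta_z(\eta r)$ lies in $\mathcal R_{t+1}$ for small $\eta>0$. Its products are $w+\eta r+\eta^2Q$. Let $r_D$ be the value of $r$ on $D$, choose $\gamma$ with $Q_i+\gamma>0$ on $D$, and put
$$\mu_\eta=\mu+\eta r_D-\eta^2\gamma.$$
For small $\eta$, all entries of $v=\sqrt{w(z^\eta)/\mu_\eta}$ exceed $1$. So $\frac12v^{-2\mu/\eta}+\frac12v^{-2\mu/\eta^2}$ is admissible. As $\eta\to0$, it tends to the vector
$$\varphi_i=\begin{cases}\frac12+\frac12\exp(-Q_i-\gamma),&i\in D,\\[2pt] \frac12\exp(-(r_i-r_D)),&i\in B\setminus D,\\[2pt] 0,&i\notin B.\end{cases}$$

Lemma 3 gives $\varphi\in H_{t+2}$. The level sets of $\varphi$ on $B$ are the classes of $\Pi'$. Those outside $D$ come first, in the order of $\tau$. Thus $\tau$ has at most $s$ descents, and Lemma 5 applies. □

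### 4.2. Choice of the step size

When the partition is stable, we can lower all products on the floor by exactly the same factor. We use the factor $\lambda(\alpha)=(1-\alpha)^2(1+\alpha^2)$. For $0<\alpha<1$,
$$(1-\alpha)^2<\lambda(\alpha)\le1-\alpha,\qquad0\le\lambda(\alpha)-(1-2\alpha)\le2\alpha^2. \tag{9}$$

**Lemma 7.** *Let $\Pi$ be stable and $0<\alpha_0<1$. There are $\alpha\in(0,\alpha_0]$ and $b\in A_\Pi$, positive on $B$, such that*
$$r=\alpha d+b,\qquad z^+=z+\Delta_z(r),\qquad\mu^+=\lambda(\alpha)\mu$$
*have the following properties.*

*(i) $z^+\in\mathcal F$ and $w(z^+)\ge\mu^+e$. The floor $B^+$ of $(z^+,\mu^+)$ contains $B$, and either $\alpha=\alpha_0$ or $B^+\ne B$.*

*(ii) The vector $Q=Q_z(r)$ satisfies*
$$Q\le4\alpha^2w,\qquad\|Q\|_1\le8(1+2\kappa)\alpha^2e^Tw. \tag{10}$$

*(iii) The map that sends $b'\in A_\Pi$ to the restriction of $w(z+\Delta_z(\alpha d+b'))$ to $B$ is a local diffeomorphism of $A_\Pi$ at $b$.*

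*Proof.* Let $G(\alpha,b)$ be the restriction of $w(z+\Delta_z(\alpha d+b))$ to $B$. By (5) and stability, $G(\alpha,\cdot)$ maps $A_\Pi$ into itself.

Its derivative is nonsingular whenever $(x^+,y^+)=z+\Delta_z(\alpha d+b)$ is positive. Indeed, let $b'$ be in its kernel and put $(\Delta x,\Delta y)=\Delta_z(b')$. Then $y^+\Delta x+x^+\Delta y=0$ on $B$, and $y\Delta x+x\Delta y=0$ outside $B$. Lemma 1 gives $\Delta x=\Delta y=0$, so $b'=0$. This will prove (iii).

Next consider any solution of
$$G(\alpha,b)=\lambda(\alpha)\mu\mathbf 1_B \tag{11}$$
with $0<\alpha<1$ and $z^+>0$. Write $(\Delta x,\Delta y)=\Delta_z(r)$. For $i\notin B$,
$$4w_iQ_i\le r_i^2=\alpha^2(4w_i-2\mu)^2\le16\alpha^2w_i^2.$$
For $i\in B$, put $u=\Delta x_i/x_i$ and $u'=\Delta y_i/y_i$. Then $(1+u)(1+u')=\lambda(\alpha)<1$, with both factors positive. If $uu'>0$, then $u$ and $u'$ are negative, so both factors are at least $\lambda(\alpha)\ge1-2\alpha$. In all cases, therefore, $Q_i=\mu uu'\le4\alpha^2w_i$. By (2), $\|Q\|_1$ is at most $2+4\kappa$ times the sum of the positive entries of $Q$. This proves (10).

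For $i\in B$, the arithmetic-geometric mean inequality and (9) also give
$$r_i=\mu(u+u')\ge2\mu\big(\sqrt{\lambda(\alpha)}-1\big)>-2\alpha\mu=\alpha d_i.$$
Hence $b$ is positive on $B$.

By the implicit function theorem, a curve $b(\alpha)$ of solutions of (11) starts at $b(0)=0$. Follow it while $\alpha<\alpha_0$ and all products outside $B$ exceed $\lambda(\alpha)\mu$. These conditions hold at $\alpha=0$. No product vanishes along the way, so $z^+$ stays positive.

By (5), (10) and (11), $b(\alpha)$ stays bounded. At an accumulation point, all products are at least $\lambda(\alpha)\mu>0$. So the corresponding $z^+$ is positive, and the implicit function theorem continues the curve through it. The curve therefore reaches $\alpha_0$, or reaches a first $\alpha>0$ at which another product equals $\lambda(\alpha)\mu$. This proves (i). □

The next lemma shows that such a step does not force us to sort the floor again from the beginning.

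**Lemma 8.** *In Lemma 7, suppose also that $\Pi$ is available at time $t$. Then $z^+\in\mathcal R_{t+1}$. For some $s\ge0$, there is a partition $\Pi^+$ of $B^+$ with $|\Pi|+s$ classes that is available at $(z^+,\mu^+)$ at time $t+1+\ell(2s)$.*

*Proof.* The first assertion is (8). Let $h\in A_\Pi$. By Lemma 7(iii), there is a smooth curve $b_\eta\in A_\Pi$ with $b_0=b$ such that $z_\eta=z+\Delta_z(\alpha d+b_\eta)$ has the products $\mu^++\eta h_i$ on $B$. By (8), $z_\eta\in\mathcal R_{t+1}$ for small $\eta$.

Let $\Lambda h$ be the derivative of $w(z_\eta)$ at $\eta=0$, restricted to $B^+$. The map $\Lambda$ is linear, $\Lambda h$ agrees with $h$ on $B$, and $\Lambda h\in H_{t+1}(z^+,\mu^+)$.

Put $i$ and $j$ in the same class of $\Pi^+$ if $(\Lambda h)_i=(\Lambda h)_j$ for all $h\in A_\Pi$. The restriction of $\Pi^+$ to $B$ is $\Pi$. Let $s$ be the number of classes that do not meet $B$.

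Take $\tau\in A_{\Pi^+}$ with distinct values on distinct classes. Choose $h\in A_\Pi$ that orders the classes of $\Pi$ as $\tau$ does, and that avoids the finitely many hyperplanes on which two classes of $\Pi^+$ get the same value of $\Lambda h$. The level sets of $\Lambda h$ are then the classes of $\Pi^+$. In the order of $\Lambda h$, every descent of $\tau$ involves a class that does not meet $B$. So there are at most $2s$ descents. Lemma 5 and closedness finish the proof. □

## 5. Complexity under the best choice of parameters

We group the steps into outer iterations. The main point is that few coordinates can reach the floor during one of them.

**Lemma 9.** *Let $z\in\mathcal R_t$ and $\bar\mu>0$ satisfy*
$$w(z)\ge2\bar\mu e,\qquad e^Tw(z)\le4n\bar\mu. \tag{12}$$
*Then (12) also holds for some $z'\in\mathcal R_{t'}$ and some $0<\bar\mu'\le\frac12\exp(-1)\bar\mu$, where $t'=t+O(\sqrt{(1+2\kappa)n})$ with an absolute constant.*

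*Proof.* Put $\alpha_0=1/(10\sqrt{(1+2\kappa)n})$. Start with $\mu=\bar\mu$, so that the floor and its partition are empty.

If the current partition is not stable, perform a *split* by Lemma 6. Otherwise perform a *move* by Lemmas 7 and 8, replacing $(z,\mu,\Pi)$ by $(z^+,\mu^+,\Pi^+)$. Stop when the sum of the step sizes $\alpha$ of the moves first reaches $1$. This sum is then at most $1.1$. The process is finite, because each split adds a class and each move with $\alpha<\alpha_0$ enlarges the floor.

Let $X=w-\mu e\ge0$. By (5), a move gives
$$X^+=(1-4\alpha)X+\zeta,\qquad\zeta_i=\begin{cases}0,&i\in B,\\Q_i-(\lambda(\alpha)-1+2\alpha)\mu,&i\notin B.\end{cases} \tag{13}$$

*The gap.* Put $\rho=e^TX/(n\mu)$. Initially $\rho\le3$. From (9), (10) and (13),
$$e^TX^+\le n\mu\big((1-4\alpha)\rho+4\alpha^2(\rho+1)\big)=n\mu\big((1-2\alpha)^2\rho+4\alpha^2\big).$$
Since $\mu^+\ge(1-2\alpha)\mu$ and $\alpha\le\frac1{10}$, we obtain $\rho^+\le(1-2\alpha)\rho+\alpha/2$. Equivalently,
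$$\rho^+-\tfrac14\le(1-2\alpha)\big(\rho-\tfrac14\big).$$
Thus $\rho\le3$ throughout, and at the end $\rho\le\frac14+\frac{11}4\exp(-2)<1$. The final point satisfies $w\ge\mu e$ and $e^Tw\le2n\mu$. By (9), $\mu\le\exp(-1)\bar\mu$. So (12) holds with $\bar\mu'=\mu/2$.

*The floor.* Since $e^Tw\le4n\mu$ and $\mu\le\bar\mu$ throughout, (9) and (10) give $\|\zeta\|_1\le34(1+2\kappa)n\alpha^2\bar\mu$. Summing over the moves,
$$\sum\|\zeta\|_1\le34\cdot1.1\,(1+2\kappa)n\alpha_0\bar\mu\le4\sqrt{(1+2\kappa)n}\ \bar\mu.$$
Initially $X_i\ge\bar\mu$ for every $i$. For $\alpha\le\frac1{10}$ we have $1-4\alpha\ge\exp(-6\alpha)$, so the product of all the factors $1-4\alpha$ is at least $\exp(-7)$.

A coordinate $i$ of the final floor $B^*$ ends with $X_i=0$. By (13), this requires $\sum|\zeta_i|\ge\exp(-7)\bar\mu$. Therefore
$$|B^*|\le4\exp(7)\sqrt{(1+2\kappa)n}.$$

*The count.* There are at most $1.1/\alpha_0+|B^*|$ moves. A split that adds $s-1\ge1$ classes costs $2+\ell(s)=O(s-1)$ steps. A move that adds $s$ classes costs $1+\ell(2s)=O(1+s)$ steps. The number of classes never decreases and is at most $|B^*|$. So the total cost is $O(1/\alpha_0+|B^*|)$. □

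### 5.1. The bound on the total number of iterations

**Theorem 2.** *Consider a $P_*(\kappa)$-HLCP with $n\ge2$, a point $z^0\in\mathcal F$ with $w(z^0)=\mu^0e$, and $0<\varepsilon\le\frac14$. Each of the following bounds is met by some run of the algorithm in Figure 1. The implied constants are absolute.*

*(i) $O(\sqrt{(1+2\kappa)n}\,\log\frac1\varepsilon)$ iterations.*

*(ii) $O(n)$ iterations.*

*(iii) $3\lceil\log_2(n+1)\rceil+8$ iterations, provided that the entries of $Q_{z^0}(e)$ are distinct.*

*Proof.* (i) Condition (12) holds at $z^0$ with $\bar\mu=\mu^0/2$. After $j\ge1$ applications of Lemma 9, the gap is at most $\exp(-j)n\mu^0$. Take $j=\lfloor\log\frac1\varepsilon\rfloor+1$.

(ii) Take $z=z^0$ and $\mu=\mu^0$, so that $B=I$. The partition $\{I\}$ is available at time $0$. Apply Lemma 6 until the partition is stable. At most $n-1$ classes are added, so this costs $O(n)$ steps.

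The floor cannot grow, so Lemma 7 gives $\alpha=\alpha_0$ for any $\alpha_0<1$. By (8), one more step gives the gap $\lambda(\alpha_0)n\mu^0$. Choose $\alpha_0$ with $\lambda(\alpha_0)<\varepsilon$.

(iii) In the proof of (ii), the first split now produces $n$ singletons. This partition is stable, so $2+\ell(n)+1$ steps suffice. □

## 6. A worst-case test problem

Let $n\ge16$, $K=\lfloor n/4\rfloor$ and $\sigma=\sqrt{(1+4\kappa)n}\ge4$. In this section, orthogonality and means refer to the inner product
$$\langle u,u'\rangle=\sum_i\omega_iu_iu_i',\qquad\omega_i=\begin{cases}1,&i\le2K,\\1+4\kappa,&i>2K.\end{cases}$$
For $0\le j\le K$, put
$$J_j=\{2j+1,\dots,n\},\qquad S_j=\sum_{i\in J_j}\omega_i,\qquad\theta_j=\sqrt{2/S_j}.$$
We have $S_j\ge\sigma^2/2$ and $S_{j-1}=S_j+2$. Hence
$$\theta_j\le\frac2\sigma,\qquad\theta_{j-1}^2(1+\theta_j^2)=\theta_j^2. \tag{14}$$
Define $g^0=\theta_0e$ and, for $1\le j\le K$,
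$$f^j=e_{2j-1}-e_{2j},\qquad g^j=\frac{\theta_{j-1}}{\theta_j}\big(e_{2j-1}+e_{2j}-\theta_j^2\mathbf 1_{J_j}\big).$$
For $j\ge1$, the vectors $f^j$ and $g^j$ are supported in $J_{j-1}$, have mean zero, are constant on $J_j$, and are orthogonal to each other. It follows that $g^0,f^1,g^1,\dots,f^K,g^K$ are pairwise orthogonal. By (14), each has squared norm $2$.

For $0\le t\le K$, put
$$U_t=\operatorname{span}\{g^{j-1}+f^j:1\le j\le t\},\qquad W_t=\operatorname{span}\{g^{j-1}-f^j:1\le j\le t\}.$$
Let $U=U_K$ and $W=U^\perp$, so that $W_K\subseteq W$. With $P_U$ and $P_W$ the orthogonal projections, the test problem is
$$M=-P_W,\qquad N=P_U,\qquad q=e. \tag{15}$$

Its equations say that $x\in e+U$ and $y\in e+W$. In particular, $(e,e)$ is on its central path. If $-M\Delta x+N\Delta y=0$, then $\sum_i\omega_i\Delta x_i\Delta y_i=0$. This implies (2), because $1\le\omega_i\le1+4\kappa$. For $\kappa=0$, problem (15) is the optimality system of the linear program $\min\{e^Tx:x\in e+U,\ x\ge0\}$.

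**Lemma 10.** *For $t\le K$, the first $t$ directions of any coordinatewise method on (15) lie in $U_t\times W_t$.*

*Proof.* Let $A_t$ be the space of vectors that are constant on $J_t$. It has dimension $2t+1$, so $g^0,f^1,g^1,\dots,f^t,g^t$ is a basis of it. For $t<K$, it follows that
$$V:=U_{t+1}\oplus W_{t+1}=A_t+\operatorname{span}\{f^{t+1}\}.$$
Multiplication by an element of $A_t$ preserves $A_t$. It also sends $f^{t+1}$ to a multiple of itself, because $f^{t+1}$ is supported in $J_t$. Hence it preserves $V$.

Suppose that the first $t$ directions lie in $U_t\times W_t$. They are constant on $J_t$, so the data $c,c',r$ of the next system belong to $A_t$. The map $(\Delta x,\Delta y)\mapsto c\Delta x+c'\Delta y$ therefore sends $U_{t+1}\times W_{t+1}$ into $V$. It is injective by Lemma 1, and both spaces have dimension $2t+2$, so it is onto. Since $r\in V$, the unique solution of (4) lies in $U_{t+1}\times W_{t+1}$. □

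**Lemma 11.** *Let $t\le K$, and let $x\ge0$ belong to $e+U_t$ or to $e+W_t$. Then*
$$\frac{2\langle e,x\rangle}{S_0}-1\ \ge\ \prod_{j=0}^{t-1}\frac{1-\theta_j}{1+\theta_j}.$$

*Proof.* Write $x=e+\sum_{j=0}^{t-1}\xi_j(g^j\pm f^{j+1})$, and put $\xi_t=0$ and $\eta_j=\theta_j\xi_j$. Let $\bar x_j$ be the mean of $x$ on $J_j$. Then $\bar x_0=\langle e,x\rangle/S_0=1+\eta_0$.

Fix $1\le j\le t$. On $J_{j-1}$, the vector $x$ equals $\bar x_{j-1}e\pm\xi_{j-1}f^j+\xi_jg^j$, plus terms of mean zero supported in $J_j$. Taking the mean on $J_j$ gives
$$\bar x_{j-1}=\bar x_j+\theta_{j-1}\eta_j. \tag{16}$$
The inequalities $x_{2j-1},x_{2j}\ge0$ give $|\xi_{j-1}|\le\bar x_{j-1}+\xi_j\theta_{j-1}/\theta_j$. Multiplying by $\theta_{j-1}$ and using (16) and (14), we get
$$|\eta_{j-1}|\le\theta_{j-1}\bar x_j+\eta_j. \tag{17}$$
Subtracting and adding (16) and (17) yields
$$\begin{aligned}\bar x_{j-1}-|\eta_{j-1}|&\ge(1-\theta_{j-1})(\bar x_j-\eta_j)\ge(1-\theta_{j-1})(\bar x_j-|\eta_j|),\\ \bar x_{j-1}+|\eta_{j-1}|&\le(1+\theta_{j-1})(\bar x_j+\eta_j)\le(1+\theta_{j-1})(\bar x_j+|\eta_j|).\end{aligned}$$
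Since $\eta_t=0$, iteration gives
$$2\bar x_0-1=\bar x_0+\eta_0\ge\bar x_t\prod_{j<t}(1-\theta_j),\qquad1=\bar x_0-\eta_0\le\bar x_t\prod_{j<t}(1+\theta_j).$$
Eliminating $\bar x_t$ proves the lemma. □

**Theorem 3.** *Let $n\ge16$ and $\kappa\ge0$. On problem (15), every pair returned by a coordinatewise method after $t\le n/4$ linear systems satisfies*
$$x^Ty\ \ge\ \frac n2\left(\frac{\sqrt{(1+4\kappa)n}-2}{\sqrt{(1+4\kappa)n}+2}\right)^{t}.$$
*For $0<\varepsilon\le\frac14$, reaching $x^Ty\le\varepsilon n$ therefore requires at least*
$$\min\Big\{\frac n4,\ \frac1{16}\sqrt{(1+4\kappa)n}\,\log\frac1\varepsilon\Big\}$$
*linear systems.*

*Proof.* By Lemma 10, $x\in e+U_t$ and $y\in e+W_t$. Thus $\langle x-e,y-e\rangle=0$. Lemma 11 and (14) give
$$(1+4\kappa)\,x^Ty\ge\langle x,y\rangle=\langle e,x\rangle+\langle e,y\rangle-S_0\ge S_0\Big(\frac{\sigma-2}{\sigma+2}\Big)^t.$$
The first assertion follows because $S_0\ge(1+4\kappa)n/2$. The second follows from
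$$\log\frac{\sigma+2}{\sigma-2}\le\frac4{\sigma-2}\le\frac8\sigma\qquad\text{and}\qquad\log\frac1{2\varepsilon}\ge\frac12\log\frac1\varepsilon.\qquad\square$$

*Proof of Theorem 1.* The upper bound is Theorem 2(i) and (ii). For the lower bound, consider a run from $(e,e)$ on problem (15), with any kernels. Its systems have $c=y$, $c'=x$ and $r=-\alpha\mu v\psi'(v)$. These vectors have equal entries wherever all previous directions do. So the run is a coordinatewise method, and Theorem 3 applies. □

## 7. Concluding remarks

We have determined, up to absolute constants, the worst-case iteration count of the kernel (3) from a central starting point when its parameters are chosen in the best way. In this sense the family (3) is as strong as all coordinatewise methods together. The dependence on the handicap is exactly a square root until the count reaches order $n$. Beyond that point, neither the handicap nor the accuracy affects the order.

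The lower bound relies on exact ties. Theorem 2(iii) shows that this cannot be avoided when the parameters are unrestricted, since $O(\log n)$ iterations suffice if the first direction already separates all the products. The $O(n)$ bound does not conflict with [1, 2], because our line segments need not stay in a wide neighbourhood.

The upper bound chooses its parameters from the whole problem, and we have not bounded $m$, the exponents or the required precision. We do not know whether the same count is possible with bounded $m$, or with parameters that are cheap to compute.
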